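# Tight Unique Games Lower Bounds for Maximum Stable Matching with Tail Ties and Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the linear programming approach to large weakly stable matchings extends beyond one-sided ties. Assuming the Unique Games Conjecture, we determine three approximation thresholds. If the women have arbitrary ties and each man may end his list with a tie, the threshold is $1+\max_{0<t\le1}\frac{t(1-t)}{1+t\ln t}\approx1.38645$, which exceeds $\ln4$. If both sides have ties only at the ends of their lists, it is $\frac43$. If the men are strict and each woman's list consists of at most $k$ mutually incomparable weak orders, it is $2-\frac{e-1}{k(e-1)+1}$. Unconditionally, each value is the integrality gap and is attained in polynomial time. The hardness results come from a general reduction that converts tie-breaking priorities into hard instances. It shows, under the same conjecture, that the threshold equals the integrality gap for all families of partial orders that are closed under a padding operation.

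## 1 Introduction

In the stable matching problem of Gale and Shapley [6], men and women rank one another, and we seek a matching in which no man and woman would both prefer to be together. When the lists are incomplete and allow indifference, such *weakly stable* matchings vary in size, and finding a largest one is NP-hard. The achievable approximation ratio depends on the form that the indifference takes.

For ties on both sides, McDermid [16] obtained a ratio of $\frac32$ $(=1.5)$. Yanagisawa [20] proved that any ratio below $\frac43$ $(\approx1.3333)$ is UG-hard, that is, NP-hard under the Unique Games Conjecture.¹ Dudycz et al. [4] raised this bound to $\frac32$ under stronger hypotheses. Koenemann et al. [11] obtained $\frac{3L-2}{2L-1}$ for ties of length at most $L$. Csáji et al. [3] extended the ratio $\frac32$ to interval orders, and showed that any ratio below 2 is UG-hard for arbitrary partial orders.

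Better ratios are known when the men are strict. Building on the promotions of Király [10], Iwama et al. [9] broke ties using priorities guided by a linear program, and obtained $\frac{25}{17}$ $(\approx1.4706)$. Lam and Plaxton [13] raised the priorities in infinitesimal steps and obtained $\ln4$ $(\approx1.38629)$. They later improved this to $1+\frac1e$ $(\approx1.3679)$, which is the integrality gap, and treated ties of bounded length [14, 15]. Results of Halldórsson et al. [7] give UG-hardness below $\frac54$ $(=1.25)$. Huang et al. [8] attained $\frac54$ when the women have only *tail ties*, meaning ties at the ends of their lists.

The model of Lam and Plaxton [13] has two boundaries. A woman may be indifferent between some men and being unmatched, but a man may not have even this kind of tie. Also, a woman must be able to compare any two men. In this paper, we determine the cost of crossing each boundary.

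| Men | Women | Integrality gap and UG-hardness threshold |
|---|---|---|
| tail ties | arbitrary ties | $1+\max_t\frac{t(1-t)}{1+t\ln t}$ $(\approx1.38645)$ |
| tail ties | tail ties | $\frac43$ |
| strict | $k$ incomparable weak orders | $2-\frac{e-1}{k(e-1)+1}$ $(\approx1.6127$ for $k=2)$ |

The first row shows that neither $1+\frac1e$ nor $\ln4$ survives the introduction of tail ties for the men. The last row models an institution that evaluates its candidates in $k$ separate pools, and its case $k=1$ is the problem of [13]. To our knowledge, the best previous ratio was $\frac32$ in the first two rows, and 2 in the last row for $k\ge2$. In the second row we claim only the upper bound as new, since our example is modeled on Yanagisawa's reduction [20] (see also [8]).

All three rows rest on one theorem about partial orders. We isolate two conditions on the final priorities of a proposal process. We then show that any matching $\mu$ satisfying them, relative to a fractional solution $x$, yields both an integrality gap and UG-hardness up to $|x|/|\mu|$. Thus a single bad execution on a single instance is a lower bound for all efficient algorithms, even if that instance has a much larger stable matching. Raghavendra [18] and Kumar et al. [12] convert integrality gaps into hardness for constraint satisfaction problems. Here the reduction must also produce a matching instance with preferences of the prescribed form. The main difficulty is that any edge added to enforce stability can itself be used in the matching.

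¹ A recent preprint [17] announces a proof of the conjecture. We keep it as a hypothesis.

## 2 Stable Matching with Partial Orders and Incomplete Lists

### 2.1 The Model

An instance has a simple bipartite graph with men $I$, women $J$, and a non-empty edge set $E$. The *outcomes* of an agent $v$ are the edges at $v$ and the element $0$, which stands for being unmatched. The *preference order* $>_v$ is a strict partial order on the outcomes in which $0$ is minimal. An edge is *terminal* for $v$ if $v$ prefers it to no other edge.

We write $\mu(v)$ for the outcome of $v$ in a matching $\mu$. An edge $f$ *blocks* $\mu$ if $f>_v\mu(v)$ at both of its endpoints, and $\mu$ is *weakly stable* if no edge blocks it. The maximum size of a weakly stable matching is denoted OPT.

A preference order is *strict* if it is total, and *weak* if it is a sequence of indifference classes. It is *tail-tied* if it is weak and each nonterminal edge forms a class by itself. It is a *$k$-pool order* if every edge is preferred to $0$ and the edges split into $k$ possibly empty pools, such that each pool is weakly ordered and edges in different pools are incomparable.

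A *padding* of a preference order adds a possibly empty chain $S_g$ of new outcomes for each nonterminal edge $g$. The result must be a preference order with the same comparisons among old outcomes. Moreover, the old outcomes below each member of $S_g$ must be exactly those below $g$.

A family of preference orders, taken up to isomorphism, is *closed* if each member has a padding in the family for all prescribed chain lengths. For each fixed member, we require that this padding be computable in time polynomial in its size. The four families above are closed: insert $S_g$ as singleton classes just below the class of $g$, within the pool of $g$ if there are pools. A *closed class* consists of all instances in which the men's orders come from one closed family and the women's orders from another.

We use the following standard fact, which is proved in Appendix A.1.

**Lemma 1.** *If every edge that blocks a matching $M$ has an endpoint unmatched in $M$, then $\mathrm{OPT}\ge|M|$.*

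### 2.2 The Linear Programming Formulation

A fractional matching $x$ gives each agent a probability distribution on outcomes, in which edge $f$ has mass $x_f$ and $0$ has the remaining mass. Let $b_v(f)$ be the mass of the outcomes strictly below $f$ for $v$. We maximize $|x|=\sum_fx_f$ over the fractional matchings satisfying

$$b_i(f)+b_j(f)+x_f\le1\qquad\forall f=(i,j)\in E.\tag{1}$$

Every weakly stable matching is feasible. This is the formulation of Rothblum [19] written for partial orders, and for one-sided ties it is equivalent to the one in [13]. The *integrality gap* of a class is the supremum of $|x|/\mathrm{OPT}$ over its instances and their feasible solutions.

## 3 The Algorithm

### 3.1 Priority Certificates

Fix a feasible $x$, and give each agent $v$ a priority $p_v\in[-1,2]$. A nonterminal edge $g$ of a man $i$ is a *guard* of $i$ if $b_i(g)\le1-p_i$. A nonterminal edge $g$ of a woman $j$ is a *guard* of $j$ if $b_j(g)\le p_j$. An edge is *guarded at* $v$ if it lies below a guard of $v$.

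We call $(\mu,p)$ a *certificate* for $x$ if $\mu$ is a matching and the following conditions hold.

**(C1)** Partners in $\mu$ have equal priorities, unmatched men have priority $2$, and unmatched women have priority $-1$.

**(C2)** Every edge $(i,j)$ with $p_i>p_j$ is guarded at $i$ or at $j$.

These conditions are modeled on (O1)–(O6) of [13] with step size zero. They do not require $\mu$ to be stable. Unmatched agents have no guards, so $\mu$ is non-empty.

### 3.2 The Implementation

We compute a certificate by running deferred acceptance on parallel copies of the edges, a device used by Yokoi [21] and Csáji et al. [3]. Let $n$ be the number of agents.

For each edge $f=(i,j)$, create a *man's mark* of value $1-b_i(f)$ and a *woman's mark* of value $b_j(f)$. Add two marks of values $-1$ and $2$, and sort all marks by increasing value. Among marks of equal value, the women's marks come first, in increasing order of the number of outcomes below the edge. The men's marks follow, in decreasing order of that number.

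Place the sorted marks at positions $0,n,2n,\dots,H$. Let $A_f$ and $B_f$ be the positions of the man's and the woman's mark of $f$, and define

$$L_f=\max\{A_g:g>_if\},\qquad U_f=\min\{B_g:g>_jf\},$$

where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Constraint (1), transitivity, and the sorting rule imply

$$B_f<A_f,\qquad L_f<A_f,\qquad B_f<U_f.\tag{2}$$

**Algorithm 1**

1. Compute a rational optimal solution $x$ and the marks.
2. Replace each edge $f$ by copies $(f,s)$ for $s=0,\dots,H$. A copy has *cost* $\max(s,L_f+\frac12)$ to the man and *worth* $\min(s,U_f-\frac12)$ to the woman.
3. Run deferred acceptance with all copies acceptable. Men prefer lower cost, women prefer higher worth, and remaining ties are broken arbitrarily. Let $\mu$ be the set of edges of which a copy is chosen.
4. Let $s_v$ be the index of the copy held by $v$. Set $s_v=H$ for unmatched men and $s_v=0$ for unmatched women.
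5. Split the set of all values $s_v$ into maximal runs of consecutive integers. Let $p_v$ be the value of the last mark whose position is at most the largest element of the run containing $s_v$.

**Lemma 2.** *Algorithm 1 runs in polynomial time, $\mu$ is weakly stable, and $(\mu,p)$ is a certificate for $x$.*

*Proof.* There are $O(n|E|^2)$ copies, so the running time is polynomial. Assign cost $\infty$ to an unmatched man and worth $-\infty$ to an unmatched woman.

Suppose $f=(i,j)$ blocks $\mu$. Then $i$ has cost above $A_f$, and $j$ has worth below $B_f$. By (2), the copy $(f,B_f)$ has cost at most $A_f$ and worth $B_f$. So it blocks the matching of step 3, a contradiction.

A run has at most $n$ elements. Hence, for a mark with position $P$ and value $y$,

$$s_v\ge P\implies p_v\ge y,\qquad s_v\le P\implies p_v\le y.\tag{3}$$

Partners have the same index, so applying (3) to the first and last marks gives (C1).

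For (C2), let $f=(i,j)$ with $p_i>p_j$. Then $s_i$ lies in a later run than $s_j$, so some integer $s$ satisfies $s_j<s<s_i$. The cost of $i$ is at least $s_i$, and the worth of $j$ is at most $s_j$. Since $(f,s)$ does not block, we have $L_f\ge s_i$ or $U_f\le s_j$. By (3), the edge defining $L_f$ is a guard of $i$ in the first case, and the edge defining $U_f$ is a guard of $j$ in the second. □

## 4 The Lower Bound

### 4.1 The Associated Labeling Problem

We start from a theorem of Bansal and Khot [1]. For every $\delta>0$, it is UG-hard to distinguish between the following properties of a graph $G$ with vertex set $V$.

**(YES)** Two disjoint independent sets together contain at least $(1-\delta)|V|$ vertices.

**(NO)** Every set of at least $\delta|V|$ vertices contains an edge.

Lemma 3 replaces the exchange of two colors along an edge by arbitrary permutations of $[N]=\{1,\dots,N\}$. Its proof is in Appendix A.2.

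**Lemma 3.** *Fix $\varepsilon,\eta\in(0,1)$, an integer $N\ge1$, a finite set $Q$ of colors, and a permutation $\sigma_q$ of $[N]$ for each $q\in Q$. There exist $\delta>0$ and a polynomial-time map from graphs $G$ to loopless digraphs, with vertex set $C$ and arcs colored by $Q$, such that each ordered pair carries at most one arc and the following hold.*

*(1) In the YES case, at least $(1-\varepsilon)|C|$ vertices $c$ can be given labels $\omega(c)\in[N]$ so that $\omega(c')=\sigma_q(\omega(c))$ for every arc $(c,c')$ of color $q$ between labeled vertices.*

*(2) In the NO case, every set of at least $\eta|C|$ vertices contains an arc of every color.*

### 4.2 The Reduction

Fix an instance with $n$ agents in a closed class, a rational feasible solution $x$, and a certificate $(\mu,p)$ for $x$. Fix $\varepsilon\in(0,1)$, an integer $K\ge1/\varepsilon$, and a common denominator $N$ of the entries of $x$. All of these are constants of the reduction.

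We first build a gadget in which $x$ is realized by integral stable matchings. For each agent $v$, choose a map $\varphi_v$ from $[N]$ to the outcomes of $v$ that carries the uniform distribution to the distribution given by $x$. Let

$$D_v(f)=\{a\in[N]:f>_v\varphi_v(a)\},$$

so that $|D_v(f)|=Nb_v(f)$. By (1), each edge $f=(i,j)$ has a permutation $\psi_f$ of $[N]$ with

$$\psi_f(\varphi_i^{-1}(f))=\varphi_j^{-1}(f),\qquad\psi_f(D_i(f))\cap D_j(f)=\emptyset.\tag{4}$$

The gadget has an agent $(v,\pi)$ for each agent $v$ and each permutation $\pi$ of $[N]$. For each $f=(i,j)$ and each $\pi$, a copy of $f$ joins $(i,\pi)$ to $(j,\psi_f\pi)$. Thus $(v,\pi)$ has one copy of each edge at $v$, and inherits the order of $v$.

For $\omega\in[N]$, give each $(v,\pi)$ the outcome $\varphi_v(\pi(\omega))$. The first part of (4) shows that this defines a matching $M_\omega$, and the second part shows that it is weakly stable. It has size $N!\,|x|$.

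Next we connect many gadgets. A *color* is a tuple $q=(i,g,\pi,j,g',\pi',r)$, where

- $i$ is a man and $j$ is a woman with $p_i\ge p_j$, not necessarily adjacent;
- $g$ is a guard of $i$, and $g'$ is a guard of $j$;
- $\pi$ and $\pi'$ are permutations of $[N]$;
- $r\in[K]$ is called the *round*.

The definition of a guard gives

$$b_i(g)+b_j(g')\le1-p_i+p_j\le1.\tag{5}$$

So we can choose a permutation $\sigma_q$ with

$$\sigma_q\big(\pi^{-1}(D_i(g))\big)\cap\pi'^{-1}(D_j(g'))=\emptyset.\tag{6}$$

Let $\Lambda=((K+1)|E|+1)^{nN!}$, and apply Lemma 3 with $\eta=\varepsilon/(n\Lambda)$. Create one gadget for each $c\in C$, with agents $(v,\pi,c)$, and call its edges *old*. For each arc $(c,c')$ of the color $q$ above, add a *new* edge of round $r$ between $(i,\pi,c)$ and $(j,\pi',c')$. The resulting graph is simple.

Pad the preference orders so that this new edge belongs to the man's chain $S_g$ and to the woman's chain $S_{g'}$. Within each chain, **men prefer earlier rounds and women prefer later rounds**, and edges of the same round are ordered arbitrarily. We obtain an instance $\mathcal I_G$ of the closed class in polynomial time. Write $m=|C|\,N!$.

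### 4.3 Completeness and Soundness

In Lemma 4, the labels select a matching in each gadget. In Lemma 5, the priorities yield a small set of agents that meets almost every edge of a given stable matching. The opposing orders on the rounds ensure that this set also meets the new edges.

**Lemma 4.** *In the YES case, $\mathrm{OPT}(\mathcal I_G)\ge(1-\varepsilon)m|x|$.*

*Proof.* Use $M_{\omega(c)}$ in each labeled gadget $c$, and leave the other gadgets unmatched. This matching has size at least $(1-\varepsilon)m|x|$. No old edge of a labeled gadget blocks it.

Consider a new edge arising from an arc $(c,c')$ of color $q$ between labeled vertices. It blocks only if $\pi(\omega(c))\in D_i(g)$ and $\pi'(\omega(c'))\in D_j(g')$. Since $\omega(c')=\sigma_q(\omega(c))$, this contradicts (6). So every blocking edge has an unmatched endpoint, and Lemma 1 applies. □

**Lemma 5.** *In the NO case, $\mathrm{OPT}(\mathcal I_G)\le m(|\mu|+\varepsilon)/(1-\varepsilon)$.*

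*Proof.* Let $M$ be weakly stable. Choose a round $\theta$ containing at most $|M|/K\le\varepsilon|M|$ edges of $M$.

The *type* of a gadget records the following for each $(v,\pi)$: that the agent is unmatched, or which old edge it holds, or the chain and round of the new edge it holds. There are at most $\Lambda$ types. Call a gadget *common* if at least $\eta|C|$ gadgets have its type. The other gadgets contain at most $\eta\Lambda nm=\varepsilon m$ agents in total.

Let copies inherit priorities and guards. Call a man *needy* if, for one of his guards $g$, he holds an old edge below $g$ or a member of $S_g$ of round greater than $\theta$. Define needy women in the same way, using rounds less than $\theta$. A needy agent prefers every round-$\theta$ member of $S_g$ to its outcome. The type determines which agents are needy and through which guards.

We claim that if a common gadget has a needy man $(i,\pi)$ and a needy woman $(j,\pi')$, then $p_i<p_j$. Suppose otherwise, and let $g$ and $g'$ be the guards involved. Then $(i,g,\pi,j,g',\pi',\theta)$ is a color. By Lemma 3, an arc of this color joins two gadgets of the given type. The corresponding new edge blocks $M$, which proves the claim.

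For a common gadget $c$, let $\lambda_c$ be the least priority of a needy woman in $c$, or $2$ if there is none. Let $X_c$ consist of the men of $c$ with priority less than $\lambda_c$ and the women of $c$ with priority at least $\lambda_c$.

A man with a guard has priority at most $1$, so the claim implies that $X_c$ contains every needy agent of $c$. A woman with a guard has priority at least $0$, so $0\le\lambda_c\le2$. By (C1), $X_c$ therefore consists of the copies of exactly one endpoint of each edge of $\mu$. Thus $|X_c|=N!\,|\mu|$.

Let $X$ be the union of the sets $X_c$ and all gadgets that are not common. Then $|X|\le m(|\mu|+\varepsilon)$, and $X$ contains every needy agent. We show that $X$ meets each edge of $M$ other than the new edges of round $\theta$. There are two cases.

Case 1: The edge is new. If its round exceeds $\theta$, its man is needy. Otherwise its woman is needy.

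Case 2: The edge is a copy of $(i,j)$ in gadget $c$. If it avoids $X$, then $c$ is common and $p_i\ge\lambda_c>p_j$. By (C2), the edge is guarded at an endpoint. That endpoint is needy, a contradiction.

Since $M$ is a matching, $(1-\varepsilon)|M|\le|X|$. □

### 4.4 Approximation Threshold

Theorem 6 is our general lower bound. Theorem 7 applies it to the certificates produced by Algorithm 1.

**Theorem 6.** *Suppose an instance of a closed class has a rational feasible solution $x$ with a certificate $(\mu,p)$. Then the integrality gap of the class is at least $|x|/|\mu|$. Moreover, for every constant $1\le\rho<|x|/|\mu|$, achieving ratio $\rho$ on the class is UG-hard.*

*Proof.* The bounds of Lemmas 4 and 5 have ratio $(1-\varepsilon)^2|x|/(|\mu|+\varepsilon)$, which exceeds $\rho$ for small $\varepsilon$. This proves the hardness statement.

For the integrality gap, let $G$ be a complete graph on more than $1/\delta$ vertices, so that Lemma 5 applies. Give each old edge of $\mathcal I_G$ its value under $x$, and give each new edge value zero. Constraint (1) is unchanged for old edges and follows from (5) for new edges. This solution has value $m|x|$. Now let $\varepsilon\to0$. □

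**Theorem 7.** *Let $\gamma$ be the integrality gap of a closed class. Algorithm 1 is a polynomial-time $\gamma$-approximation algorithm on this class, and achieving any constant ratio $1\le\rho<\gamma$ is UG-hard.*

*Proof.* By Lemma 2 and Theorem 6, every execution satisfies $\mathrm{OPT}\le|x|\le\gamma|\mu|$. If $\rho<\gamma$, then on some instance the execution satisfies $|x|>\rho\,\mathrm{OPT}\ge\rho|\mu|$. Apply Theorem 6 to its certificate. □

## 5 The Exact Thresholds

In this section, we compute the three integrality gaps of the introduction. By Theorem 7, each is attained by Algorithm 1 and is UG-hard to improve.

Each lower bound uses an instance with a *core*, which has a perfect matching $\mu$, and *pendant* agents, each adjacent to a single core agent. All edges are preferred to $0$, pendant edges are terminal, and $x$ saturates every core agent. Hence pendant edges satisfy (1).

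We give all core agents one priority $p\in[0,1]$, and give the pendant agents the priorities required by (C1). This is a certificate provided that each pendant edge is guarded at its core endpoint. Theorem 6 then shows that the gap is at least $|x|/|\mu|$. The geometric weights below are adapted from the gap example of Iwama et al. [9].

Lists are written best first. Parentheses denote a tie, and $v'$ denotes a pendant neighbor of $v$. The matching upper bounds are Lemmas 11, 12, and 13 in Appendix A.3.

### 5.1 Tail Ties

**Theorem 8.** *For men with tail-tied orders and women with weak orders, the integrality gap is*

$$\gamma^*=1+\max_{0<t\le1}\frac{t(1-t)}{1+t\ln t}>\ln4.$$

*Proof.* The fraction exceeds $0.3864$ at $t=0.46$, whereas $\ln4<1.3863$. The upper bound is Lemma 11.

For the lower bound, take integers $n>d\ge1$, and put $t=(1-1/n)^d$ and $\ell=\lceil t(n-d)/(1-t)\rceil$. The core men form sets $A$ and $T$ of sizes $n$ and $\ell$. The core women are $w_1,\dots,w_d$ and a set $U$ of size $n-d+\ell$. The lists are

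$$\begin{array}{ll}
a\in A:\ w_1,\dots,w_d,\ U\text{ in a strict order},\ a' &\qquad w_h:\ (A),\ w_h'\\
i\in T:\ (U)&\qquad u\in U:\ (A\cup T),\ u'.
\end{array}$$

Matching $T$ into $U$ and $A$ to the remaining core women gives $|\mu|=n+\ell$.

Set $x_{a,w_h}=\frac1n(1-\frac1n)^{h-1}$ and $x_{a,u}=0$ for $a\in A$, and set $x_{i,u}=1/|U|$ for $i\in T$. Pendant edges receive the remaining mass, so $x_{a,a'}=t$. The choice of $\ell$ ensures that $\ell/|U|\ge t$. For the edges $(a,w_h)$, $(a,u)$, and $(i,u)$, the left side of (1) equals

$$1,\qquad t+1-\frac{\ell}{|U|},\qquad1-\frac{\ell-1}{|U|},$$

respectively. So $x$ is feasible. The pendant edge of each core woman has mass at most $1-t$, so $p=1-t$ gives a certificate. Its ratio is $1+nt/(n+\ell)$.

Fix $t_0\in(1/e,1)$, let $d=\lfloor n\ln(1/t_0)\rfloor$, and let $n\to\infty$. Then $t\to t_0$ and $\ell/n\to t_0(1+\ln t_0)/(1-t_0)$. The ratio tends to $1+t_0(1-t_0)/(1+t_0\ln t_0)$.

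It remains to note that values $t\le1/e$ cannot give more. On this range the numerator is increasing and the denominator is decreasing. □

The proof is unchanged if the men of $T$ are indifferent between $U$ and being unmatched. The family of weak orders whose only tie contains $0$ is closed. So the gap is already $\gamma^*$ when the model of [13] is extended only by letting men tie some women with being unmatched.

**Theorem 9.** *If all agents have tail-tied orders, the integrality gap is $\frac43$.*

*Proof.* The upper bound is Lemma 12. For the lower bound, take core men $a_1,a_2,i$ and core women $w_1,w_2,u$, with lists

$$a_h:\ u,w_1,w_2,a_h'\qquad w_h:\ i,a_1,a_2,w_h'\qquad i:\ (w_1\ w_2)\qquad u:\ (a_1\ a_2).$$

Put mass $0$ on the edges between $\{a_1,a_2\}$ and $\{w_1,w_2\}$, and mass $\frac12$ on the other eight edges. Every edge satisfies (1) with equality. The priority $p=\frac12$ gives a certificate with $|x|=4$ and $|\mu|=3$. □

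### 5.2 Incomparable Pools

**Theorem 10.** *For men with strict orders and women with $k$-pool orders, the integrality gap is $2-p^*$, where $p^*=\frac{e-1}{k(e-1)+1}$.*

*Proof.* The upper bound is Lemma 13. For the lower bound, take sets $A_1,\dots,A_k$ of $n$ men each, and women $w_{s,h}$ for $s\in[k]$ and $h\in[n]$. A man in $A_s$ lists $w_{s,1},\dots,w_{s,n}$, then the other core women in a strict order, and then a pendant woman. Pool $r$ of each core woman consists of the tie $(A_r)$ followed by a pendant man.

Let $\beta=1-(1-1/n)^n$, $z=1/(1+(k-1)\beta)$, and $p=z\beta$. Then $z+(k-1)p=1$. Assign masses as follows.

- An edge from $A_s$ to $w_{s,h}$ has mass $\frac zn(1-\frac1n)^{h-1}$. All other core edges have mass zero.
- The pendant edge of a core man has mass $1-p$.
- The pendant edge in pool $s$ of $w_{s,h}$ has mass $z(1-(1-\frac1n)^{h-1})\le p$. Her other pendant edges have mass $p$.

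Every core agent is saturated. For each core edge, the man's mass strictly above it equals the woman's mass strictly below it, so (1) holds with equality. The priority $p$ gives a certificate with $|\mu|=kn$ and $|x|=kn(2-p)$. As $n\to\infty$, we have $\beta\to1-1/e$ and $p\to p^*$. □

## A Omitted Proofs

### A.1 The Model

*Proof of Lemma 1.* Extend each $>_v$ to a total order without adding any outcome above $M(v)$. This is possible by listing first the outcomes above $M(v)$, then $M(v)$, and then the rest. The edges that block $M$ are unchanged. Delete every edge now ranked below $0$ by an endpoint, which removes no edge of $M$. Let $M'$ be a stable matching of the resulting strict instance. It is weakly stable in the original instance.

Suppose $|M'|<|M|$. Then $M\oplus M'$ has a path component $f_1,\dots,f_l$ with $f_1,f_l\in M$. Its two ends are unmatched in $M'$. All of its vertices are matched in $M$, so none of its edges blocks $M$.

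Since $f_1$ does not block $M'$, we have $l>1$, and the second vertex prefers $f_2$ to $f_1$. Since $f_2$ does not block $M$, the third vertex prefers $f_3$ to $f_2$. Continuing along the path, we find that $f_l$ blocks $M'$, a contradiction. □

### A.2 The Associated Labeling Problem

We use a theorem of Bourgain et al. [2]. Let $\Omega$ be a finite probability space with full support, and let $F:\Omega^R\to\{0,1\}$ have mean $\alpha$. The *influence* of a coordinate is the probability, over the other coordinates, that $F$ is not constant as that coordinate varies. Then some coordinate has influence at least $c_0\min(\alpha,1-\alpha)(\ln R)/R$, where $c_0>0$ is an absolute constant.

The claim below is the sharp threshold argument of Friedgut and Kalai [5]. The wildcards play the role of the subcubes in the test of Bansal and Khot [1].

*Proof of Lemma 3.* Fix an integer $T\ge2/\varepsilon$, and let $\Sigma=[N]\times[T]$. A letter $(a,h)$ *reads* $*$ if $h=1$, and reads $a$ otherwise. Let $\Gamma=\mathbb F_2^d$ and $R=2^d$. A *completion* of $y\in\Sigma^\Gamma$ is a word in $[N]^\Gamma$ that agrees with the reading of $y$ wherever the latter is not $*$. The group $\Gamma$ acts on words by shifting their positions.

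*Claim.* For sufficiently large $d$, if $Z\subseteq[N]^\Gamma$ is shift-invariant and has density at least $\frac12$, then less than an $\eta/2$ fraction of $\Sigma^\Gamma$ has no completion in $Z$.

To see this, let $F$ indicate the words in $([N]\cup\{*\})^\Gamma$ that have a completion in $Z$. Let $\alpha(\xi)$ be its mean when each position is independently $*$ with probability $\xi$, and is otherwise uniform. Then $\alpha(0)\ge\frac12$, and

$$\alpha'(\xi)=\sum_{z\in\Gamma}\mathrm E\Big[F(y^{z\to*})-\frac1N\sum_{a\in[N]}F(y^{z\to a})\Big],$$

where the superscript indicates replacement of the symbol at $z$.

Since $F(y^{z\to*})=\max_aF(y^{z\to a})$, the term for $z$ is at least $1/N$ times the influence of $z$. In particular, $\alpha\ge\frac12$ throughout. All influences are equal by symmetry, so $\alpha'\ge c_0(1-\alpha)(\ln R)/N$ on $(0,1)$. Integration gives $1-\alpha(1/T)\le R^{-c_0/(NT)}$, which proves the claim.

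Fix such a $d$, and let

$$C=V^{Q\times\Gamma}\times\Sigma^\Gamma.$$

There is an arc of color $q$ from $(u,y)$ to $(u',y')$ if the following conditions hold for some $s\in\Gamma$.

(a) The tuples $u$ and $u'$ differ exactly in coordinate $(q,s)$, and their entries there are adjacent in $G$.

(b) For all $z\in\Gamma$, if $y(z)$ reads $a\in[N]$ and $y'(z+s)$ reads $a'\in[N]$, then $a'=\sigma_q(a)$.

By (a), there are no loops, and the endpoints of an arc determine its color. The construction has polynomial size. Choose $\delta>0$ with $\delta|Q|R\le\varepsilon/2$ and $\delta\le(\eta/2)\,2^{-|\Sigma|^R}$.

(1) Let $\chi$ be a proper coloring by $0$ and $1$ of at least $(1-\delta)|V|$ vertices. If all entries of $u$ are colored, put

$$z(u)=\sum_{(q,s)\in Q\times\Gamma}\chi(u_{q,s})\,s.$$

Label $(u,y)$ by the reading of $y(z(u))$, unless this is $*$. The unlabeled fraction is at most $\delta|Q|R+1/T\le\varepsilon$. Along an arc between labeled vertices, (a) gives $z(u')=z(u)+s$. Then (b) gives the required relation between the labels.

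(2) Let $S\subseteq C$ have density at least $\eta$, and fix a color $q$. For at least an $\eta/2$ fraction of the tuples $u$, the fiber $\{y:(u,y)\in S\}$ has density at least $\eta/2$. There are at most $2^{|\Sigma|^R}$ possible fibers. So one fiber $Y$ of density at least $\eta/2$ is shared by a set $X$ of tuples of density at least $\delta$.

Let $W$ be the set of completions of shifts of words in $Y$. Its complement is shift-invariant and contains no completion of a word in $Y$. By the claim, $W$ has density greater than $\frac12$. Hence some $w\in W$ also satisfies $\sigma_q\circ w\in W$.

Say that $w$ completes $y(\cdot+s_1)$ and that $\sigma_q\circ w$ completes $y'(\cdot+s_2)$, where $y,y'\in Y$. Then (b) holds with $s=s_1+s_2$. By averaging, $X$ contains at least $\delta|V|$ tuples that agree outside coordinate $(q,s)$. In the NO case, two of them, $u$ and $u'$, satisfy (a). Thus $S$ contains an arc of color $q$ from $(u,y)$ to $(u',y')$. □

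### A.3 The Exact Thresholds

Let $(\mu,p)$ be the certificate computed by Algorithm 1 for an optimal $x$. Since $\mu$ is weakly stable, an upper bound on $|x|/|\mu|$ bounds the integrality gap.

Keep the guards fixed, and truncate the priorities to $[0,1]$. Put $\tau_i=1-p_i$ for men and $\tau_j=p_j$ for women. The following properties hold.

**(D1)** Partners satisfy $\tau_i+\tau_j=1$, and unmatched agents have $\tau_v=0$.

**(D2)** An edge $(i,j)$ guarded at neither endpoint satisfies $\tau_i+\tau_j\ge1$.

**(D3)** Every guard $g$ of $v$ satisfies $b_v(g)\le\tau_v$.

In each proof, the endpoints of each edge $f$ together pay at least $x_f$, and unmatched agents pay nothing. It then suffices to bound the payment of a matched pair. An agent always pays in full for the edges guarded at that agent. For the other edges, we specify a *rate* per unit of mass. We ignore payments for edges of zero mass.

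For an agent $v$ with a weak order, lay out the outcomes along $[0,1]$, worst first, as intervals whose lengths are their masses. If $v$ has a guard, then the guarded edges are exactly those below a best guard. They include all terminal edges, they are below every unguarded edge, and they lie in $[0,\tau_v]$. An edge $f$ that forms a class by itself occupies $[b_v(f),b_v(f)+x_f]$.

**Lemma 11.** *For men with tail-tied orders and women with weak orders, $|x|\le\gamma^*|\mu|$.*

*Proof.* Let $t_v=1-p_v$. Define $\kappa(t)=t/(1+t\ln t)$, with $\kappa(0)=0$. Since $1/\kappa(t)=1/t+\ln t$ decreases on $(0,1]$, the function $\kappa$ increases from $0$ to $1$. For $f=(i,j)$, put

$$a_f=1-b_j(f),\qquad h_f(t)=\kappa(t)\min(1,t/a_f).$$

The man's rate is $h_f(t_i)$, and the woman's rate is $1-h_f(t_j)$. Since $h_f$ is nondecreasing, (D2) shows that every edge is paid for.

We claim that a woman with $t_j=t$ pays at most $1-t\kappa(t)$. We may assume that $t>0$. Let $1-a$ be the mass below her best guard, with $a=1$ if she has no guard. Then $a\ge t$ by (D3). Her unguarded edges have total mass at most $a$, and each satisfies $a_f\le a$. So she pays at most

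$$(1-a)+a\big(1-t\kappa(t)/a\big)=1-t\kappa(t).$$

We claim that a man with $t_i=t$ pays at most $\kappa(t)$. This is immediate if he has no guard or if $t=0$. Otherwise, each unguarded edge $f$ forms a class by itself. By (1), each point $u$ of its interval satisfies $u\le a_f$. His rate is therefore at most $1$ on $[0,t]$, and at most $t\kappa(t)/u$ at each point $u>t$. So he pays at most $t-t\kappa(t)\ln t=\kappa(t)$.

Unmatched men have $t=0$ and unmatched women have $t=1$, so they pay nothing. A matched pair pays at most $1+(1-t)\kappa(t)\le\gamma^*$. □

**Lemma 12.** *If all agents have tail-tied orders, $|x|\le\frac43|\mu|$.*

*Proof.* Let $\alpha(\tau)=\tau/(1-\tau+\tau^2)$ and $\beta(\tau)=\tau\alpha(\tau)$. Both are nondecreasing on $[0,1]$, and

$$\beta\le\alpha\le1,\qquad\alpha(\tau)+\beta(1-\tau)=1,\qquad\tau+(1-\tau)\beta(\tau)=\alpha(\tau).\tag{7}$$

Agent $v$ pays for an unguarded terminal edge at rate $\alpha(\tau_v)$. For an unguarded nonterminal edge, the rate is $1$ on the part of its interval in $[0,\tau_v]$, and $\beta(\tau_v)$ on the rest.

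Let $f=(i,j)$ be guarded at neither endpoint. We consider two cases.

Case 1: $f$ is terminal for an endpoint $v$. By (D2), the two rates sum to at least $\alpha(\tau_v)+\beta(1-\tau_v)=1$.

Case 2: $f$ is terminal for neither endpoint. Each endpoint $v$ pays at least $\min(x_f,\max(0,\tau_v-b_v(f)))$. By (1) and (D2), we have $(\tau_i-b_i(f))+(\tau_j-b_j(f))\ge x_f$. So together they pay at least $x_f$.

An agent with a guard has no unguarded terminal edge, and pays at most $\tau_v+(1-\tau_v)\beta(\tau_v)=\alpha(\tau_v)$. For an agent without a guard, every nonterminal edge has $b_v(f)>\tau_v$, so every rate is at most $\alpha(\tau_v)$. Hence unmatched agents pay nothing, and a matched pair pays at most

$$\alpha(\tau)+\alpha(1-\tau)=\frac1{1-\tau+\tau^2}\le\frac43.\qquad\square$$

**Lemma 13.** *For men with strict orders and women with $k$-pool orders, $|x|\le(2-p^*)|\mu|$.*

*Proof.* For $p\le p^*$, write $c=1-kp$, which is positive. For $f=(i,j)$, define

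$$h_f(p)=\begin{cases}\dfrac{c}{c+\max(0,p-b_j(f))}&\text{if }p\le p^*\\[2mm]0&\text{if }p>p^*.\end{cases}$$

The man's rate is $h_f(p_i)$, and the woman's rate is $1-h_f(p_j)$. Since $h_f$ is nonincreasing, (D2) shows that every edge is paid for. We bound the payments of agents of priority $p$ in two cases.

Case 1: $p>p^*$. A man pays at most $1-p$, and a woman pays at most $1$. So an unmatched man pays nothing, and a matched pair pays at most $2-p^*$.

Case 2: $p\le p^*$. By (1), each point $u$ in a man's interval for $f=(i,j)$ satisfies $b_j(f)\le1-u$. So he pays at most

$$1-p+\int_{1-p}^1\frac{c\,du}{c+p-1+u}=1-p+c\ln\frac{c+p}{c}.$$

For a woman, let $\phi_r$ be the guarded mass in pool $r$. By (D3), we have $\phi_r\le p$. Put $\phi=\min_r\phi_r$ and $\Phi=\sum_r\phi_r$. Every unguarded edge is above all guarded edges of its pool, and so satisfies $b_j(f)\ge\phi$. Also $\Phi\le(k-1)p+\phi$, which gives $1-\Phi\ge c+p-\phi$. So she pays at most

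$$\Phi+(1-\Phi)\Big(1-\frac c{c+p-\phi}\Big)\le1-c.$$

This is zero for an unmatched woman. Using $\ln y\le y/e$, a matched pair pays at most

$$2-(c+p)+c\ln\frac{c+p}c\le2-\Big(1-\frac1e\Big)(c+p)\le2-p^*,$$

where the last inequality follows from $c+p=1-(k-1)p\ge\frac e{k(e-1)+1}$. □
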